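# Approximating the Robustness of Arbitrary Networks, with Implications for Consensus and Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

A network is $r$-robust if, of any two disjoint nonempty sets of nodes, one contains a node with at least $r$ neighbors outside its set. This property governs how many misbehaving nodes local consensus rules can tolerate, and testing it is coNP-complete. We give a deterministic polynomial-time algorithm that approximates the robustness of every directed or undirected $n$-node network within a factor $O(\log^{3/2} n)$. We also show that a nearly logarithmic loss is unavoidable, even in undirected networks: no constant factor is achievable in polynomial time unless P = NP, and under the Exponential Time Hypothesis the factor must be $\Omega(\log n/\log\log n)$. The algorithm also gives an approximate test for contagion from arbitrary seed sets. Finally, we show that robustness guarantees contagion from every seed set of large weight, for a suitable weighting of the nodes, at a threshold smaller by a factor $O(\log n)$. This last factor is optimal.

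## I. Introduction

Many distributed algorithms defend themselves against faults by having each node discard the most extreme values it receives. High connectivity does not guarantee that such algorithms work. The relevant property is *robustness*, introduced in [2], [3]. Zhang, Fata and Sundaram [1] showed that robustness matches connectivity in three standard network models. They also proved that deciding $r$-robustness is coNP-complete for every $r\ge2$, and that approximation within a factor below 2 is hard. Their work leaves open how well the robustness of a given network can be estimated.

Exact methods enumerate pairs of sets [4] or solve integer programs [5], and take exponential time in the worst case. Spectral bounds are effective on certain random networks [6], but need not be tight in general. The closest earlier result is due to Yi, Wang, He, Patterson and Johansson [7]. Under a minimum degree assumption, they test robustness with additive error $\varepsilon n$ in time $\exp(\tilde O(1/\varepsilon^2))\,|\mathcal E|$. This gives no information in polynomial time when the robustness is, say, at most $n^{0.99}$. Some recent work replaces robustness by other conditions because those can be checked [8].

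In this paper, we show that the best polynomial-time approximation ratio is $O(\log^{3/2}n)$ and, under the Exponential Time Hypothesis (ETH) [9], is $\Omega(\log n/\log\log n)$. The upper bound needs no assumption on the network. We do not close the gap between the two bounds.

A related problem asks for a partition of all nodes in which each node has few crossing edges. Charikar, Gupta and Schwartz [10] gave an $O(\sqrt n)$-approximation for its undirected $s$–$t$ version. The two optima can be far apart: two large cliques sharing one node have robustness 1, but every partition splits a clique.

Our algorithm runs cascades and passes probability vectors along them. Each node combines the vectors of the nodes that infected it, using a rule that is insensitive to a few of them. Staying exactly inside the convex hull of the reliable inputs requires a number of inputs that grows with the dimension [11], [12]. Approximate rules such as [13] make an error in each step, and a cascade may last for polynomially many steps. Our main technical result is that, for a rule defined by a linear program, these errors have a small sum however long the cascade lasts.

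Section II gives the definitions. Section III presents the algorithm and its consequences. Section IV relates robustness to weighted contagion, Section V gives the hardness results, and Section VI concludes.

## II. Robustness of Networks

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a directed graph with $n\ge2$ nodes. The *neighbors* of a node $v$ are the nodes from which it receives information, and they form the set $\mathcal V_v$. Undirected graphs are the symmetric case.

**Definition 1 (Closed Set).** A set $A\subseteq\mathcal V$ is *$\rho$-closed* if $|\mathcal V_v\setminus A|\le\rho$ for every $v\in A$. In the language of [1], [2], such a set is not $(\rho+1)$-reachable.

**Definition 2 (Robustness).** A *$\rho$-degree cut* is a pair of disjoint nonempty $\rho$-closed sets. A graph is *$r$-robust* if it has no $(r-1)$-degree cut. Its *robustness* $r(\mathcal G)$ is the largest such $r$, which is also the smallest $\rho$ for which a $\rho$-degree cut exists.

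For a vector $w$ indexed by $\mathcal V$, we write $w(A)=\sum_{v\in A}w(v)$.

### A. Resilient Consensus

In the W-MSR algorithm with parameter $F$, each normal node discards the $F$ largest received values above its own and the $F$ smallest below its own, or all of them if there are fewer. It then averages what remains. In the $F$-local model, each normal node has at most $F$ misbehaving neighbors.

**Theorem 1 ([3]).** If $\mathcal G$ is $(2F+1)$-robust, then W-MSR with parameter $F$ achieves resilient asymptotic consensus in the $F$-local model.

Conversely, an $F$-degree cut defeats W-MSR even when no node misbehaves [3]. If its two sets start at $0$ and $1$, and all other nodes start at $1/2$, then neither set ever changes its value.

### B. Contagion

A *cascade with threshold $D$* starts from a set of infected *seeds* and repeatedly infects every node with at least $D$ infected neighbors. The nodes that are never infected form the largest $(D-1)$-closed set containing no seed. The seeds cause *contagion* if this set is empty. Thus contagion from any $m$ nodes occurs exactly when no nonempty $(D-1)$-closed set has size at most $n-m$ (see [1]).

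## III. Approximating the Degree of Robustness in General Graphs

The following is our main result.

**Theorem 2.** There is a deterministic polynomial-time algorithm that, given a directed or undirected graph $\mathcal G$, outputs an integer $r$ such that $\mathcal G$ is $r$-robust, together with a $\rho$-degree cut where $\rho=O(r\log^{3/2}n)$.

The algorithm extracts information from cascades. Suppose a cascade with threshold greater than $\rho$ infects a node $s$. Then every $\rho$-closed set containing $s$ contains a seed. The next theorem shows that, for a somewhat larger threshold, every such set contains *most* of the seeds under an efficiently computable weighting.

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Let $\rho\in\mathbb Z_{\ge1}$, let $0<\varepsilon\le1/2$, and let $D\ge C_0\rho(\ln n)^{3/2}/\varepsilon$ be an integer. Suppose the cascade with threshold $D$ from $S$ infects $s$. Then one can compute, deterministically and in time polynomial in $n$, a probability vector $w$ supported on $S$ such that $w(A)\ge1-\varepsilon$ for every $\rho$-closed set $A$ containing $s$.

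We need two lemmas for the proof.

### A. An Averaging Rule

Given probability vectors $w_1,\dots,w_D$, minimize $\tau$ over scalars $\lambda_u\ge0$, scalars $b_{uj}$ and vectors $g_u$, subject to
$$
\sum_u\lambda_u=1,\qquad \lambda_uw_u=\sum_{j=1}^D b_{uj}w_j+g_u,\qquad |b_{uj}|\le\frac{\lambda_j}{4\rho},\qquad \|g_u\|_1\le\tau \tag{1}
$$
for all $u,j$. This is a linear program. The output of the rule is $\bar w=\sum_u\lambda_uw_u$. In the spirit of Lewis weights [14], the rule reduces the weight of any input that the others cannot reproduce.

Call vectors $y^1,\dots,y^k$ *$\gamma$-independent* if $\|\sum_j\theta_jy^j\|_1\ge\gamma\max_j|\theta_j|$ for all $\theta\in\mathbb R^k$. The first lemma says that the rule makes an error only when its inputs vary in many independent directions.

**Lemma 1.** Let $k\in\mathbb Z_{\ge1}$ and $D\ge260\rho k$, and take an optimal solution of (1). Then $\tau\le1/D$, and the following hold for every $R\subseteq\{1,\dots,D\}$ with $|R|\le\rho$.

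1. There are weights $\mu_u\ge\lambda_u/2$ for $u\notin R$, summing to 1, such that $\|\bar w-\sum_{u\notin R}\mu_uw_u\|_1\le3\rho\tau$.
2. If $\tau>0$, there are at least $D/(4k)$ disjoint groups of $2k$ indices outside $R$ such that, in each group, the vectors $\lambda_uw_u$ are $(\tau/2)$-independent.

*Proof.* Taking $\lambda_u=1/D$ and $b_{uj}=0$ shows that $\tau\le1/D$. Put $x_u=\lambda_uw_u$. The constraints give $x_u=\sum_jc_{uj}x_j+g_u$ with $|c_{uj}|\le1/(4\rho)$.

For the first part, consider the equations $a_j=1+\sum_{u\in R}a_uc_{uj}$ for $j\in R$. Their linear part has norm at most $1/4$ on $\ell_\infty$, so they have a solution with $|a_j|\le4/3$. Multiplying the equation for $x_u$ by $a_u$ and summing over $R$ gives
$$
\sum_{u\in R}x_u=\sum_{j\notin R}c'_jx_j+g,\qquad |c'_j|\le\tfrac13,\qquad\|g\|_1\le\tfrac43\rho\tau .
$$
Hence $\bar w=\sum_{j\notin R}(1+c'_j)\lambda_jw_j+g$. Let $m=\sum_{j\notin R}(1+c'_j)\lambda_j$. Then $m\le4/3$, and summing coordinates gives $|1-m|\le\|g\|_1<1$. The weights $\mu_j=(1+c'_j)\lambda_j/m$ are at least $\lambda_j/2$, and their error is at most $\|g\|_1+|1-m|\le3\rho\tau$.

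For the second part, let $\mathcal Z=\{\sum_jc_jx_j:|c_j|\le1/(4\rho)\}$. Every $x_u$ has $\ell_1$-distance exactly $\tau$ from $\mathcal Z$. If the distance were smaller for some $u$, we could increase $\lambda_u$ slightly while preserving every constraint except $\sum_u\lambda_u=1$. Rescaling all variables would then reduce $\tau$.

By duality, for each $u$ there is a vector $\phi_u$ with $\|\phi_u\|_\infty\le1$ such that the numbers $P_{uj}=\langle\phi_u,x_j\rangle$ satisfy
$$
P_{uu}=\tau+\frac1{4\rho}\sum_j|P_{uj}| .
$$
Assign the indices independently and uniformly to $32\rho$ classes. Call $u$ *dominant* if the sum of $|P_{uj}|$ over the other members $j$ of its class is at most $P_{uu}/2$. This sum has expectation at most $P_{uu}/8$. By Markov's inequality, some assignment has at least $3D/4$ dominant indices.

The vectors $x_u$ of the dominant indices in one class are $(\tau/2)$-independent. Indeed, if $|\theta_u|$ is the largest coefficient in a combination of them, then
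$$
\Big\|\sum_j\theta_jx_j\Big\|_1\ge\Big|\sum_j\theta_jP_{uj}\Big|\ge|\theta_u|P_{uu}/2\ge|\theta_u|\tau/2 .
$$
Remove $R$, and split the remaining dominant indices of each class into groups of size $2k$, discarding fewer than $2k$ per class. At least $3D/4-64\rho k\ge D/2$ indices remain. ∎

### B. A Random Convex Potential

The following function is used only in the analysis. It is a bounded, convex substitute for a Cauchy random projection of $\ell_1$ [15].

Fix $d\ge1$ and $\Lambda\ge2$. Let $\Pi_1,\dots,\Pi_d$ be independent Poisson processes of unit intensity on $(0,\Lambda]$. For $y\in\mathbb R^d_{\ge0}$, define
$$
\Phi(y)=-\sum_{i=1}^d\sum_{p\in\Pi_i}\min\{y_i/p,\,1\},\qquad \xi(y)_i=-\sum_{p\in\Pi_i,\ p>y_i}\frac1p .
$$
The function $\Phi$ is convex, nonpositive and nonincreasing in each coordinate, and $\xi(y)$ is a subgradient at $y$.

We use the following theorem of Ball [16]. Let $\mathcal K$ be the unit ball of a $k$-dimensional subspace of $L_1$, and let $\mathcal J$ be the ellipsoid of largest volume inside $\mathcal K$. Then $\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal J$ is at most its value for $\ell_1^k$. That value is $\operatorname{vol}(B_1^k)/\operatorname{vol}(k^{-1/2}B_2^k)$, where $B_q^k$ is the unit ball of $\ell_q^k$.

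**Lemma 2.** Let $y\in\mathbb R^d_{\ge0}$ with $\|y\|_1\le2$.

1. $\mathbb E[-\Phi(y)]\le3+2\ln(d\Lambda)$.
2. Let $y^1,\dots,y^k\in\mathbb R^d$ be $\gamma$-independent, where $\gamma>0$ and $\sum_j\|y^j\|_1\le2$. Put $\delta=\gamma/(5\sqrt k)$, and suppose $\Lambda\ge2ke^{2k}/\delta$. Then, for any fixed reals $a_1,\dots,a_k$,
$$
\mathbb P\Big(\sum_{j=1}^k|\langle\xi(y),y^j\rangle+a_j|\le k\delta\Big)\le56e^{-k}.
$$

*Proof.* Integration gives $\mathbb E[-\Phi(y)]=\sum_iy_i(1+\ln(\Lambda/y_i))$. The first part follows because $\sum_iy_i\ln(1/y_i)\le2\ln d+1$.

For the second part, take $\theta\in\mathbb R^k$ with $\|\theta\|_\infty\le\Lambda/2$, and put $x=\sum_j\theta_jy^j$. Then $|x_i|\le\Lambda$ for all $i$. The characteristic function of a Poisson sum satisfies
$$
\big|\mathbb E\,e^{\mathrm i\langle\xi(y),x\rangle}\big|=\exp\Big(-\sum_i\int_{y_i}^{\Lambda}\big(1-\cos(x_i/p)\big)\,dp\Big).
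$$
The integral over $(0,\infty)$ equals $\pi|x_i|/2$. The part over $(0,y_i)$ is at most $2y_i$, and the part over $(\Lambda,\infty)$ is at most $x_i^2/(2\Lambda)\le|x_i|/2$. Therefore
$$
\big|\mathbb E\,e^{\mathrm i\langle\xi(y),x\rangle}\big|\le e^{4-\|x\|_1}. \tag{2}
$$

Let $\mathcal K=\{\theta:\|\sum_j\theta_jy^j\|_1\le1\}$. By $\gamma$-independence, $\mathcal K$ lies in the cube $[-1/\gamma,1/\gamma]^k$. Every ellipsoid in this cube has volume at most $\operatorname{vol}(\gamma^{-1}B_2^k)$. Since $\operatorname{vol}B_1^k=2^k/k!$, Ball's theorem gives
$$
\int_{\mathbb R^k}e^{-\|\sum_j\theta_jy^j\|_1}\,d\theta=k!\,\operatorname{vol}\mathcal K\le(2\sqrt k/\gamma)^k. \tag{3}
$$

The function $e^{-|z|/\delta}$ is the characteristic function of a Cauchy variable. Its density is at most $\delta/\pi$, and its absolute value exceeds $\Lambda/2$ with probability at most $2/(\delta\Lambda)$. Take $\theta_1,\dots,\theta_k$ to be independent variables of this kind. By (2) and (3),
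$$
\mathbb E\exp\Big(-\frac1\delta\sum_j|\langle\xi(y),y^j\rangle+a_j|\Big)\le e^4\Big(\frac{2\delta\sqrt k}{\pi\gamma}\Big)^k+\frac{2k}{\delta\Lambda}\le56e^{-2k},
$$
where we used $2/(5\pi)<e^{-2}$. Markov's inequality completes the proof. ∎

### C. Proofs of the Theorems

*Proof of Theorem 3.* If $s\in S$, take the point mass at $s$. Otherwise $D<n$, so for large $C_0$ we have $\rho<n$ and $\varepsilon>1/n$. Put
$$
k=\lceil2\ln n\rceil+5,\qquad\tau_0=\frac1{8n^3},\qquad\Lambda=\frac{20k^{3/2}e^{2k}}{\tau_0}=n^{O(1)} .
$$
We take $C_0$ large enough that $D\ge260\rho k$.

*The construction.* Order the infected nodes by time of infection. For a seed $v$, let $w_v$ be the point mass at $v$. For any other infected node $v$, choose $D$ neighbors infected before $v$, and call them its *parents*. Apply rule (1) to their vectors, and let $\tau_v$ be the optimal value. To obtain $w_v$, round each coordinate of the output up or down to a multiple of $\tau_0/n$, keeping the sum equal to 1.

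Rounding does not enlarge the support, and changes the vector by at most $\tau_0$ in $\ell_1$. It also ensures that every linear program has polynomial size. The algorithm outputs $w_s$.

*The accumulated error.* Fix a $\rho$-closed set $A$. From now on we consider only infected nodes in $A$. If $v$ is not a seed, at most $\rho$ of its parents lie outside $A$. Apply Lemma 1 with these parents as $R$. It gives convex weights $\mu_{vu}$ on the parents in $A$ such that
$$
w_v=\sum_u\mu_{vu}w_u+e_v,\qquad\|e_v\|_1\le3\rho\tau_v+\tau_0\le\tfrac12 .
$$
Define $M_v=0$ for seeds, and $M_v=\sum_u\mu_{vu}M_u+\|e_v\|_1$ otherwise. By induction, $w_v(\mathcal V\setminus A)\le M_v$. It therefore suffices to show that $M_v\le\varepsilon$ for all $v$.

We record the positive and negative parts of the errors separately. Define $\hat w_v\in\mathbb R^{2n}_{\ge0}$ by $\hat w_v=(w_v,0)$ for seeds, and otherwise by
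$$
y_v=\sum_u\mu_{vu}\hat w_u,\qquad\hat w_v=y_v+(e_v^+,e_v^-).
$$
Then $\|\hat w_v\|_1=1+M_v$. The map $(x,x')\mapsto x-x'$ sends $\hat w_v$ to $w_v$ and does not increase $\ell_1$-norms.

Suppose $v^*$ is the first node with $M_{v^*}>\varepsilon$, and discard all later nodes. Since $M_{v^*}\le\varepsilon+1/2\le1$, all remaining vectors $\hat w_v$ and $y_v$ have norm at most 2.

*The potential.* Take $\Phi$ with $d=2n$. By the first part of Lemma 2, there is an absolute constant $C_1$ such that
$$
-\Phi(\hat w_{v^*})\le C_1\ln n \tag{4}
$$
with probability at least $1/2$. Put $\sigma=\varepsilon/(2C_1\ln n)$ and $\Psi_v=M_v+\sigma\Phi(\hat w_v)$.

Fix a node $v$ that is not a seed, and let $\lambda_u$ be its weights in (1). For its parents $u\in A$, put
$$
z_u=M_u+\sigma\langle\xi(y_v),\hat w_u\rangle,\qquad\bar z=\sum_u\mu_{vu}z_u .
$$
Convexity and the inequality $\Phi(y_v)\ge\Phi(\hat w_v)$ give
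$$
\Psi_u\ge M_u+\sigma\Phi(y_v)+\sigma\langle\xi(y_v),\hat w_u-y_v\rangle\ge\Psi_v+(z_u-\bar z)-\|e_v\|_1 . \tag{5}
$$

Suppose $\tau_v\ge\tau_0$, and put $\delta_v=\tau_v/(10\sqrt k)$. Split each group from Lemma 1 into $k$ pairs $(u,u')$, named so that $\lambda_u\le\lambda_{u'}$. Consider the $k$ vectors $\lambda_u(\hat w_u-\hat w_{u'})$ of one group. Each has norm at most $2(\lambda_u+\lambda_{u'})$, so their norms sum to at most 2. They are also $(\tau_v/2)$-independent. Indeed, the map above sends a combination of them to a combination of the group's vectors $\lambda_jw_j$, in which $\lambda_uw_u$ has the coefficient of its pair.

None of these vectors depends on the Poisson processes. The second part of Lemma 2, with shifts $\lambda_u(M_u-M_{u'})/\sigma$, shows that
$$
\sum_{u\text{ in the group}}\lambda_u|z_u-\bar z|\ \ge\sum_{\text{pairs }(u,u')}\lambda_u|z_u-z_{u'}|\ \ge\ \sigma k\delta_v \tag{6}
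$$
except with probability $56e^{-k}$. There are at most $n^2$ groups over all nodes, and $56n^2e^{-k}<1/2$. We can thus fix an outcome for which (4) and all the inequalities (6) hold.

*Tracing the cascade backward.* Let $\tau_v\ge\tau_0$. Since $\sum_u\mu_{vu}(z_u-\bar z)=0$ and $\mu_{vu}\ge\lambda_u/2$, summing (6) over the groups gives
$$
\max_u(z_u-\bar z)\ge\frac12\sum_u\mu_{vu}|z_u-\bar z|\ge\frac14\cdot\frac D{4k}\cdot\sigma k\delta_v=\frac{\sigma D\tau_v}{160\sqrt k}.
$$
For large $C_0$ we have $D\ge640\rho\sqrt k/\sigma$. The last expression is then at least $4\rho\tau_v\ge\|e_v\|_1$. By (5), some parent $u\in A$ has $\Psi_u\ge\Psi_v$.

If instead $\tau_v<\tau_0$, any parent $u\in A$ with $z_u\ge\bar z$ has $\Psi_u\ge\Psi_v-4n\tau_0$.

Following such parents from $v^*$, we reach a seed in fewer than $n$ steps. At a seed, $\Psi\le0$. Hence $\Psi_{v^*}\le4n^2\tau_0\le\varepsilon/2$. By (4), $M_{v^*}\le\varepsilon/2+\sigma C_1\ln n=\varepsilon$, a contradiction. ∎

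We now feed these weights to the perceptron algorithm [17].

*Proof of Theorem 2.* A $0$-degree cut exists exactly when two nodes have disjoint sets of ancestors, where a node counts as its own ancestor. This is easily checked, and in that case we output $r=0$ and the cut.

For $\rho\ge1$, let $D=\lceil4C_0\rho(\ln n)^{3/2}\rceil$. We give a test that either finds a $(D-1)$-degree cut or shows that no $\rho$-degree cut exists. For each ordered pair of distinct nodes $(s,s')$, start with $z=0\in\mathbb R^{\mathcal V}$ and repeat the following $4n+1$ times. Put $S=\{v:z(v)\le0\}$, and run cascades with threshold $D$.

1. If $S$ infects $s$, apply Theorem 3 to $S$ and $s$ with $\varepsilon=1/4$, and add the resulting vector to $z$.
2. Otherwise, if $\mathcal V\setminus S$ infects $s'$, apply Theorem 3 to $\mathcal V\setminus S$ and $s'$ with $\varepsilon=1/4$, and subtract the resulting vector from $z$.
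3. Otherwise, return the two sets left uninfected by the two cascades.

The sets in the third case are disjoint and $(D-1)$-closed, and they contain $s$ and $s'$ respectively. They therefore form a $(D-1)$-degree cut.

Suppose $(A,B)$ is a $\rho$-degree cut with $s\in A$ and $s'\in B$. Let $\chi$ equal $1$ on $A$ and $-1$ elsewhere. In the first case $w(A)\ge3/4$, and in the second $w(B)\ge3/4$. Each update thus increases $\langle z,\chi\rangle$ by at least $1/2$. Each update also has Euclidean norm at most 1 and nonpositive inner product with $z$, so it increases $\|z\|_2^2$ by at most 1. After $j$ updates, $j/2\le\sqrt{nj}$, and so $j\le4n$. The test must therefore return a cut.

Run the test for $\rho=1,2,\dots$, and let $r\le n-1$ be the first value for which it returns a cut. No $(r-1)$-degree cut exists, and the returned cut has degree at most $4C_0r(\ln n)^{3/2}$. ∎

**Remark 1.** The algorithm uses only cascades and linear programs. We have not tried to optimize its running time or the constant $C_0$.

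### D. Implications for Consensus and Contagion

**Corollary 1.** For any 1-robust graph, one can compute in polynomial time integers $F_0\ge0$ and $F_1=O((F_0+1)\log^{3/2}n)$ with the following properties. W-MSR with parameter $F_0$ achieves resilient asymptotic consensus in the $F_0$-local model. W-MSR with parameter $F_1$ fails for some initial values, even without misbehaving nodes.

*Proof.* Take $r$ and $\rho$ from Theorem 2, put $F_0=\lfloor(r-1)/2\rfloor$ and $F_1=\rho$, and apply Theorem 1 and the converse stated after it. ∎

**Corollary 2.** Let $r\ge2$, $m<n$ and $0<\varepsilon\le1/2$, with $\varepsilon$ rational. In time polynomial in the input size and $1/\varepsilon$, one can do one of the following:

1. certify that contagion from any $m$ nodes occurs with threshold $r$; or
2. find at least $n-(n-m)/(1-\varepsilon)$ seeds that fail to cause contagion with a threshold $D=O(\varepsilon^{-1}r\log^{3/2}n)$.

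*Proof.* Let $D=\lceil2C_0(r-1)(\ln n)^{3/2}/\varepsilon\rceil$ and $\mathcal P=\{x\in[0,1]^{\mathcal V}:x(\mathcal V)\le n-m\}$. For each node $s$, start with $x=0$ and repeat the following. Put $S=\{v:x(v)<1-\varepsilon\}$, which has the size required in the second outcome. If $S$ does not infect $s$ with threshold $D$, return $S$. Otherwise, obtain $w$ from Theorem 3 with $\rho=r-1$ and error $\varepsilon/2$. Replace $x$ by the Euclidean projection of $x+\varepsilon w/2$ onto $\mathcal P$.

Suppose $A\ni s$ is $(r-1)$-closed and $|A|\le n-m$. Then $\mathbf 1_A\in\mathcal P$ and $\langle w,\mathbf 1_A-x\rangle\ge\varepsilon/2$. Each update decreases $\|x-\mathbf 1_A\|_2^2$ by at least $\varepsilon^2/4$. Thus no such $A$ exists if more than $4n/\varepsilon^2$ updates occur. If this happens for every $s$, the first outcome holds. ∎

## IV. Robustness and Weighted Contagion

The robustness of Erdős–Rényi graphs is derived in [1] from the fact that every nonempty closed set contains most of the nodes. After a change of weights and a logarithmic loss, the same is true in every robust graph.

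**Theorem 4.** Let $\rho\in\mathbb Z_{\ge1}$, $0<\varepsilon<1$ and $q=\lfloor\varepsilon^{-1}\ln n\rfloor+1$.

1. If $\mathcal G$ is $(q\rho+1)$-robust, there is a probability vector $w$ such that every seed set $S$ with $w(S)\ge\varepsilon$ causes contagion with threshold $\rho+1$.
2. For every $K\in\mathbb Z_{\ge1}$, there is a $(K+1)$-robust undirected graph with $2^{O(K)}$ nodes that has the following property. For every probability vector $w$, some seed set with $w(S)\ge1/2$ fails to cause contagion with threshold 2.

*Proof.* For the first part, we need $w(A)>1-\varepsilon$ for every nonempty $\rho$-closed set $A$. Suppose no such $w$ exists. By the minimax theorem, there is a distribution on nonempty $\rho$-closed sets under which each node appears with probability at most $1-\varepsilon$. The intersection of $q$ independent samples has expected size at most $ne^{-\varepsilon q}<1$. Hence some such sets $A_1,\dots,A_q$ have empty intersection.

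Let $j$ be the first index with $A_1\cap\dots\cap A_j=\emptyset$. The set $A_1\cap\dots\cap A_{j-1}$ is nonempty and $(j-1)\rho$-closed. Together with $A_j$ it forms a $q\rho$-degree cut, a contradiction.

The second part is proved in the Appendix. ∎

Conversely, any graph with such a vector $w$ for $\varepsilon=1/2$ is $(\rho+1)$-robust, since two sets of weight greater than $1/2$ intersect. Robustness and weighted contagion are thus equivalent up to a factor $O(\log n)$, and the second part shows that this factor cannot be improved.

## V. Complexity of Approximating the Degree of Robustness

We now show that the factor 2 in the hardness result of [1] can be made almost logarithmic. The result holds even for highly connected graphs.

**Theorem 5.** Given a 3SAT formula of size $m\ge2$ and an integer $K\ge2$, one can construct in time $(mK)^{O(K)}$ an undirected $(K+1)$-connected graph $\mathcal H$ such that $r(\mathcal H)=1$ if the formula is satisfiable, and $r(\mathcal H)\ge K+1$ otherwise.

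The reduction passes through the following structure. Proofs of the lemmas are in the Appendix.

**Definition 3 (List System).** A *list system* is a finite set of *states*, each equipped with finitely many lists of other states. Entries of a list may repeat. A family $\mathcal A$ of states is *$\rho$-closed* if each list of each member of $\mathcal A$ has at most $\rho$ entries outside $\mathcal A$.

Given a list system and $K$, we build a graph $\mathcal H$ with one clique $C_q$ for each state $q$. The clique $C_q$ starts with $2K+1$ nodes. For each list of $q$, we add $K+1$ *owner* nodes to $C_q$. For each owner and each entry $q'$ of its list, we add a new *port* node to $C_{q'}$ and join it to that owner.

**Lemma 3.** If a family of states is 1-closed, the union of its cliques is 1-closed in $\mathcal H$. If $\mathcal H$ has a $K$-degree cut, the list system has two disjoint nonempty $K$-closed families.

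We use the following game for a formula $\varphi$ with three distinct variables in each clause. A referee chooses $t$ independent uniform clauses and a uniform variable from each. One player sees the clauses and must assign their variables so as to satisfy all $t$ of them. The other sees only the chosen variables and assigns these. The players win if their assignments agree.

The PCP theorem [18] and the parallel repetition theorem [19] give a constant $\kappa>0$ and a polynomial-time map from 3SAT formulas to such formulas $\varphi$. The map preserves satisfiability. If the original formula is unsatisfiable, the players win with probability at most $2^{-\kappa t}$, for every $t$. We apply this map and fix $t=O(\log K)$ with $2^{-\kappa t}<K^{-2}$.

A state of our list system is a triple $(T,W,\mathcal L)$, where:

- $T$ is a decision tree on the variables of $\varphi$ with at most $2K$ leaves, each labeled $+$ or $-$.
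- $W$ is a set of at most $3t$ variables.
- $\mathcal L$ is a set of at most $2K$ *cells*. A cell is a nonempty set consisting of all assignments that reach a given leaf of $T$ and take given values on $W$. Its *sign* is the label of that leaf.

The cells of a state are disjoint subcubes. A cell is *invalid* if some clause is false throughout it. A state $q'$ *extends* $q$ if every cell of $q$ is either invalid or covered by cells of $q'$ of the same sign. Each state $q=(T,W,\mathcal L)$ has two kinds of lists:

1. one *deletion list*, with the entry $(T,W,\mathcal L\setminus\{c\})$ for each $c\in\mathcal L$;
2. for each state $q'\ne q$ that extends $q$, a list of $K+1$ copies of $q'$.

The deletion list is the elimination step in the hypotheses games of Kozachinskiy and Podolskii [20]. It forces a $K$-closed family to narrow its cells down to $K$ candidates. The trees record the signs while the set $W$ changes.

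**Lemma 4.** If $\varphi$ is satisfiable, the list system has two disjoint nonempty 1-closed families.

**Lemma 5.** If the list system has two disjoint nonempty $K$-closed families, the players can win with probability at least $K^{-2}$.

*Proof of Theorem 5.* The formula $\varphi$ has $m^{O(1)}$ variables. There are $m^{O(K)}$ trees and $m^{O(t)}$ sets $W$. For each choice of these, there are at most $(2K\cdot2^{3t}+1)^{2K}=K^{O(K)}$ sets $\mathcal L$. Extension can be tested in polynomial time by counting the points in intersections of subcubes. The construction therefore takes time $(mK)^{O(K)}$.

Deletion lists lead from any state to a state with no cells, which every state extends. If $q'$ appears in a list of $q$, then $C_q$ and $C_{q'}$ are joined by a matching of size $K+1$. Hence $\mathcal H$ is $(K+1)$-connected, and in particular $r(\mathcal H)\ge1$. The remaining claims follow from Lemmas 3–5. ∎

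**Corollary 3.** The following hold even for undirected graphs.

1. Unless P = NP, robustness has no polynomial-time approximation within any constant factor.
2. There is a constant $c>0$ such that, under ETH, robustness has no polynomial-time approximation within a factor $c\ln n/\ln\ln n$.

*Proof.* An approximation within a factor $K$ distinguishes the two cases of Theorem 5. Taking $K$ constant gives the first part.

For the second, take a formula with $N$ variables, so that $m=N^{O(1)}$, and let $K=\lceil\sqrt N\rceil$. The graph has $K<n\le\exp(CK\ln K)$ nodes for an absolute constant $C$. With $c=1/C$, we have $c\ln n/\ln\ln n\le K$ for large $N$. The approximation would then decide 3SAT in time $\exp(O(\sqrt N\log N))$, contradicting ETH. ∎

**Remark 2.** In the satisfiable case of Theorem 5, W-MSR already fails with parameter 1. In the unsatisfiable case, it succeeds in the $\lfloor K/2\rfloor$-local model. The hardness therefore applies to the actual fault tolerance of W-MSR as well.

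## VI. Summary

We showed that the robustness of any directed or undirected network can be approximated within a factor $O(\log^{3/2}n)$ in deterministic polynomial time. The same method estimates the fault tolerance of W-MSR and approximately tests contagion from arbitrary seed sets. Under ETH, a factor $\Omega(\log n/\log\log n)$ is necessary for robustness. The equivalence with weighted contagion has a tight logarithmic factor, which suggests that an $O(\log n)$-approximation may exist. This remains open.

## Appendix

### A. Proof of Lemma 3

Consider the union of the cliques of a 1-closed family. An owner in it has at most one port outside the union. A port has only one neighbor outside its own clique, and the remaining nodes have none. The union is therefore 1-closed.

Now let $A$ be $K$-closed in $\mathcal H$, and let $\mathcal A$ consist of the states whose cliques meet $A$. If $q\in\mathcal A$, then $|C_q\setminus A|\le K$, so each list of $q$ has an owner in $A$. At most $K$ ports of this owner lie outside $A$. Thus at most $K$ entries of the list lie outside $\mathcal A$, and $\mathcal A$ is $K$-closed. Since $|C_q|>2K$, two disjoint $K$-closed sets cannot both meet $C_q$. They therefore give disjoint families. ∎

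### B. Proof of Lemma 4

Let $x$ satisfy $\varphi$. Let $\mathcal A^+$ and $\mathcal A^-$ be the families of states in which $x$ lies in a cell of sign $+$ and $-$, respectively. They are disjoint, and the trees with one leaf show that both are nonempty.

In a deletion list, only one entry deletes the cell containing $x$. This cell is not invalid, so every extension also has a cell of the same sign containing $x$. Both families are thus 1-closed. ∎

### C. Proof of Lemma 5

A $K$-closed family contains every extension of each of its members. If a member has more than $K$ cells, the family also contains some state obtained from it by deleting one cell.

Let $\mathcal A$ be a nonempty $K$-closed family, and let $T$ be the tree of one of its members. Write $q_T$ for the state with tree $T$, with $W=\emptyset$, and with all possible cells. It extends every state with tree $T$, so $q_T\in\mathcal A$.

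Given a set $W$ of at most $3t$ variables, start from $q_T$ and delete cells until at most $K$ remain. Add one variable of $W$, splitting each cell into at most two. This is an extension. Alternate these two steps until all of $W$ has been added and at most $K$ cells remain. Finally, remove the invalid cells, which is also an extension. We obtain a state $(T,W,\mathcal L_W)\in\mathcal A$ with at most $K$ cells, none of them invalid. Let $P(W)$ be the set of assignments to $W$ given by these cells.

Let $\mathcal B$ be a nonempty $K$-closed family disjoint from $\mathcal A$. In the same way, we obtain a tree $T'$, states $(T',U,\mathcal L'_U)\in\mathcal B$ and sets of assignments $Q(U)$. We claim that, whenever $U\subseteq W$, some member of $P(W)$ restricts to a member of $Q(U)$.

Suppose not. Build a tree that first queries all of $U$. It then runs $T'$ if the answers form a member of $Q(U)$, and runs $T$ otherwise. Each cell of $\mathcal L_W\cup\mathcal L'_U$ lies within a single leaf of this tree, and that leaf carries the sign of the cell.

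Delete all branches that contain none of these cells, and skip each query that is left with one branch. If there are no cells, take a tree with one leaf. The resulting tree $T''$ has at most $2K$ leaves and still gives each cell its sign. Thus $q_{T''}$ extends both states and belongs to $\mathcal A\cap\mathcal B$. This contradiction proves the claim.

In the game, let $W$ be the set of variables of the first player's clauses, and let $U$ be the set of variables sent to the second player. The players answer with uniformly random members of $P(W)$ and $Q(U)$. The first answer satisfies the chosen clauses, because no cell of $\mathcal L_W$ is invalid. Both sets have at most $K$ members, so by the claim the answers agree with probability at least $K^{-2}$. ∎

### D. Proof of the Second Part of Theorem 4

Take as states the subsets $E\subseteq\{1,\dots,4K\}$ with $|E|\le2K$. Give $E$ the list with entries $E\setminus\{i\}$ for $i\in E$. For each state $E'\supsetneq E$, also give $E$ a list of $K+1$ copies of $E'$. The associated graph $\mathcal H$ has $2^{O(K)}$ nodes.

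Every nonempty $K$-closed family contains a set of size at most $K$, together with all states containing that set. Any two such families therefore share the union of their two small sets. By Lemma 3, $\mathcal H$ is $(K+1)$-robust.

For each $i$, the family $\{E:i\in E\}$ is 1-closed, so the union $A_i$ of its cliques is a nonempty 1-closed set. Each node lies in at most half of the $4K$ sets $A_i$. Hence, for any probability vector $w$, some $A_i$ has $w(A_i)\le1/2$. The complement of this set has weight at least $1/2$ and infects no further node with threshold 2. ∎
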